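\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Hysteresis and multistability near the epidemic threshold\\ without center-manifold theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent When the activity of a node both drives and responds to spreading,
invasion of a network can become abrupt and history dependent. Alexandersen and
Bassett described this effect in a mean-field susceptible--infected--susceptible
model by deriving a cubic amplitude equation on a center manifold. Here we give an
elementary proof of their reduction under the same assumptions: an irreducible
weighted network, smooth feedback with positive transmission, and a hyperbolically
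stable activity equilibrium. The implicit function theorem and one scalar
differential inequality replace center-manifold theory. They give the same
coefficients, describe all solutions near the disease-free state and the epidemic
threshold, and decide the stability of the isolated equilibria there. The fold of
the cubic truncation persists in the full system near any point where the quadratic
coefficient vanishes and the cubic one does not. For linearly relaxing activity, we
also show that on every irreducible network a suitable transmission rate and
polynomial coupling of degree $m$ give at least $m+1$ endemic equilibria, at least
$\lfloor m/2\rfloor+1$ of them stable.
\end{abstract}

\section{Introduction}

A process that spreads over a network often changes the conditions for its own
transmission. In neurodegenerative disease, for instance, pathological proteins
alter neuronal firing, and firing affects the release of those proteins. The
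network susceptible--infected--susceptible (SIS) model is a convenient setting in
which to study such a loop. Without feedback, its mean-field equations have a
single threshold, above which there is one endemic state~\cite{LY}.

Alexandersen and Bassett~\cite{AB} coupled this model to general activity dynamics.
Their main result on general networks reduces the dynamics near the threshold to a
scalar amplitude equation with explicit quadratic and cubic coefficients $c_2$ and
$c_3$. The sign of $c_2$ separates forward from backward invasion, and opposite
signs of $c_2$ and $c_3$ give a fold of the truncated equation. Like the standard
criteria for backward bifurcation~\cite{DW,CS,NR}, their argument rests on
center-manifold theory~\cite{Carr}. That theory supplies an invariant manifold, the
smoothness needed to expand it, and the reduction principle that carries stability
back to the full system.

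We show that these three ingredients can be dispensed with. We use the curve of
states at which the vector field is a multiple of the state itself. This curve
solves a finite-dimensional equation, so the implicit function theorem provides it.
It need not be invariant, but its failure to be invariant is proportional to the
speed along it. One differential inequality then gives the amplitude equation with a
small \emph{relative} error, up to a decaying transient. A small relative error
cannot change a sign, so stability can be read from the scalar equation.

Section~\ref{sec:main} states and proves the reduction and derives the invasion
regimes. The proof occupies Secs.~\ref{sec:curve}--\ref{sec:stability}, and it
quotes only the Perron--Frobenius and implicit function theorems.
Section~\ref{sec:multi} uses the same curve to construct couplings with endemic
multistability on any irreducible network. On irregular networks this behavior was
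found numerically in~\cite{AB}. We close by comparing the argument with earlier
reductions.

\section{Invasion near the threshold on irreducible networks}
\label{sec:main}

We first recall the model, its threshold, and the coefficients of~\cite{AB}. We then
state the reduction and prove it in three steps.

\subsection{Spreading and activity dynamics}

The infection probabilities $x\in\R^N$ and activities $u\in\R^N$ obey
\begin{equation}
\label{eq:model}
\boxed{
\dot x=\beta(\mathbf 1-x)\odot W\diag\bigl(\Phi(u)\bigr)x-\zeta x,
\qquad
\dot u=\mathcal G(u,x).
}
\end{equation}
Here $\odot$ is the componentwise product, $W\ne0$ is nonnegative and irreducible,
and $\beta,\zeta>0$. The coupling $\Phi$ acts componentwise and is positive in the
region considered. Both $\Phi$ and $\mathcal G$ are smooth; class $C^4$ is enough. We
assume that $\mathcal G(a,0)=0$ for some $a\in\R^N$ and that all eigenvalues of
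$J_A=D_u\mathcal G(a,0)$ have negative real part. An equilibrium is \emph{endemic} if
$x\in[0,1]^N$ and $x\ne0$.

\subsection{Threshold and critical mode}

Put $A=\diag(\Phi(a))$ and $C=D_x\mathcal G(a,0)$. By the Perron--Frobenius theorem,
the spectral radius $\rho_0>0$ of $WA$ is an algebraically simple eigenvalue with
positive right and left eigenvectors $r_0$ and $\ell_0$. We normalize them by
$\ell_0^\top r_0=1$. Set
\[
\beta_c=\zeta/\rho_0,\qquad \mu=\beta-\beta_c,\qquad Z=(x,u-a),
\]
and write Eq.~\eqref{eq:model} as $\dot Z=\F(Z,\mu)$. Then $\F(0,\mu)=0$ and
\[
D_Z\F(0,\mu)=\begin{pmatrix}\beta WA-\zeta I&0\\ C&J_A\end{pmatrix}.
\]
The rightmost eigenvalue of the upper block is $\rho_0\mu$. The disease-free state
$Z=0$ is therefore asymptotically stable for $\beta<\beta_c$ and unstable for
$\beta>\beta_c$.

The matrix $J=D_Z\F(0,0)$ has right and left null vectors
\[
v=(r_0,h),\qquad q=(\ell_0,0),\qquad\text{where } h=-J_A^{-1}Cr_0 .
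\]
We call $z=q^\top Z=\ell_0^\top x$ the \emph{amplitude}. On the invariant complement
$S=\ker q^\top$ of $v$, all eigenvalues of $J$ have negative real part. We give $S$
the inner product
$\langle d_1,d_2\rangle=\int_0^\infty(e^{tJ}d_1)^\top e^{tJ}d_2\,dt$ and its norm
$\norm{\cdot}$. Then, for some $\gamma>0$,
\begin{equation}
\label{eq:norm}
\langle d,Jd\rangle=-\tfrac12d^\top d\le-2\gamma\norm d^2\qquad(d\in S).
\end{equation}

\subsection{The amplitude equation}

Let $\mathcal D_1[w]=\diag(\Phi'(a)\odot w)$ and
$\mathcal D_2=\diag(\Phi''(a)\odot h\odot h)$. The coefficient of $z^2$ in $\F(zv,0)$
is $(n_2,\mathcal Q)$, where
\[
n_2=\beta_cW\mathcal D_1[h]r_0-\zeta\,r_0\odot r_0,
\qquad
\mathcal Q=\tfrac12\,\partial_z^2\,\mathcal G(a+zh,zr_0)\big|_{z=0}.
\]
The coefficients of~\cite{AB} are
\begin{equation}
\label{eq:coeff}
\boxed{
\begin{aligned}
c_2&=\ell_0^\top n_2,\\
c_3&=\beta_c\ell_0^\top\Bigl[
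W\bigl(\mathcal D_1[h]\xi+\mathcal D_1[\psi]r_0+\tfrac12\mathcal D_2r_0\bigr)\\
&\hspace{4.5em}-\xi\odot WAr_0-r_0\odot W\bigl(A\xi+\mathcal D_1[h]r_0\bigr)\Bigr],
\end{aligned}
}
\end{equation}
where $(\xi,\psi)$ is the unique solution in $S$ of
$J(\xi,\psi)=c_2v-(n_2,\mathcal Q)$. It exists because the right-hand side lies in
$S$.

\paragraph{Main theorem.}
{\itshape Under the assumptions above, there are $\varepsilon>0$ and $C^3$ functions
$Z_*(z,\mu)$ and $\lambda(z,\mu)$, with $q^\top Z_*=z$, such that the following hold
for $|z|,|\mu|<\varepsilon$.
\begin{enumerate}
\item[(a)] The functions have the expansions
\[
Z_*=zv+z^2(\xi,\psi)+O(|\mu z|+|z|^3),
\qquad
\lambda=\rho_0\mu+c_2z+c_3z^2+O(|\mu z|+|z|^3).
\]
\item[(b)] For a solution $Z(t)$, put $d=Z-Z_*(z,\mu)\in S$ and
$\delta(t)=\norm{d(0)}e^{-\gamma t}$. As long as the solution stays in
$U=\{|z|<\varepsilon,\ \norm d<\varepsilon\}$,
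\begin{equation}
\label{eq:all}
\boxed{
d=O\bigl(z^2|\lambda|+\delta\bigr),
\qquad
\dot z=z\lambda\,\bigl(1+O(z^2)\bigr)+O(\delta).
}
\end{equation}
\item[(c)] Let $Z=\mathcal H(z,\mu)=zv+O(z^2+|\mu z|)$ be any center manifold, that
is, any locally invariant $C^2$ family of this form with $q^\top\mathcal H=z$. Then
$\mathcal H(z,0)=zv+z^2(\xi,\psi)+O(|z|^3)$. Near $z=\mu=0$ the flow on it is
$\dot z=z\lambda\,(1+O(z^2+|\mu z|))$, and hence
\begin{equation}
\label{eq:amplitude}
\boxed{
\dot z=\rho_0\mu z+c_2z^2+c_3z^3+O\bigl(|\mu|z^2+z^4\bigr).
}
\end{equation}
\item[(d)] The equilibria in $U$ are the points $Z_*(z_0,\mu)$ for which $z_0$ is an
equilibrium of $\dot z=z\lambda(z,\mu)$. If $z_0$ is isolated, then $Z_*(z_0,\mu)$ is
asymptotically stable when $z_0$ is, and is unstable otherwise.
\end{enumerate}
If the model depends smoothly on further parameters, then $\varepsilon$, $\gamma$ and
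the constants in (a) and (b) can be chosen locally uniformly in them.\par}

\medskip
Equations~\eqref{eq:amplitude} and~\eqref{eq:coeff} are Eqs.~(9)--(11) of~\cite{AB},
whose remainder also allows a term $O(\mu^2z)$. We never use the existence of a
center manifold. Part (c) recovers the result of~\cite{AB} on whichever one is
chosen, while (a), (b) and (d) give the conclusions for the full system directly.

\subsection{A nonlinear eigenvalue problem}
\label{sec:curve}

We define the curve by the condition $\F(Z_*,\mu)=\lambda Z_*$. With $Z_*=zP$, this
becomes
\begin{equation}
\label{eq:eigen}
\boxed{
z^{-1}\F(zP,\mu)=\lambda P,\qquad P\in v+S.
}
\end{equation}
The left-hand side equals $\int_0^1D_Z\F(szP,\mu)P\,ds$, so it is $C^3$ across $z=0$.
At $z=\mu=0$ there is the solution $(P,\lambda)=(v,0)$. The linearization there is
$(w,l)\mapsto Jw-lv$, an isomorphism from $S\times\R$ to $\R^{2N}$. The implicit
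function theorem gives $P(z,\mu)$ and $\lambda(z,\mu)$.

At $\mu=0$, write $P=v+zw+O(z^2)$ and $\lambda=lz+O(z^2)$, with $w\in S$. The terms of
order $z$ in Eq.~\eqref{eq:eigen} are $Jw+(n_2,\mathcal Q)=lv$. Applying $q^\top$
gives $l=c_2$, so $w=(\xi,\psi)$. Now write $P=(P_x,P_u)$ and
$B=\diag(\Phi(a+zP_u))$. Applying $q^\top$ to Eq.~\eqref{eq:eigen} itself gives
\[
\lambda=\rho_0\mu+\beta\ell_0^\top\bigl[W(B-A)P_x-zP_x\odot WBP_x\bigr].
\]
In particular $\lambda(0,\mu)=\rho_0\mu$. At $\mu=0$ we have $P_x=r_0+z\xi+O(z^2)$ and
\[
B-A=z\mathcal D_1[h]+z^2\bigl(\mathcal D_1[\psi]+\tfrac12\mathcal D_2\bigr)+O(|z|^3),
\]
so the coefficient of $z^2$ in $\lambda$ is $c_3$, term by term. Since
$\lambda(z,\mu)=\lambda(0,\mu)+\lambda(z,0)+O(|\mu z|)$, this proves (a).

\subsection{Attraction to the curve}
\label{sec:attraction}

We next compare the deviation $d$ with the scalar $\sigma=z^2\lambda$. All implied
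constants are independent of the small number $\varepsilon$. In $U$, Taylor's theorem
gives
\[
\dot Z=\F(Z_*+d,\mu)=\lambda Z_*+D_Z\F(0,\mu)\,d+O\bigl(|z|\norm d+\norm d^2\bigr).
\]
Because $q^\top D_Z\F(0,\mu)d=\rho_0\mu\,q^\top d=0$, it follows that
\begin{equation}
\label{eq:zdot}
\dot z=z\lambda+O\bigl(|z|\norm d+\norm d^2\bigr).
\end{equation}
We insert this into $\dot d=\dot Z-\dot z\,\partial_zZ_*$ and
$\dot\sigma=(2\lambda+z\,\partial_z\lambda)\,z\dot z$. The part of $\dot d$ that does
not involve $d$ is $\lambda(Z_*-z\,\partial_zZ_*)=-\sigma\,\partial_zP$. Hence
\begin{equation}
\label{eq:ddot}
\dot d=Jd+O\bigl(\varepsilon\norm d+|\sigma|\bigr),
\qquad
\dot\sigma=O\bigl(\varepsilon\norm d+\varepsilon|\sigma|\bigr).
\end{equation}
Thus $d$ relaxes at a fixed rate under a forcing that changes slowly.

Let $M$ bound both implied constants in Eq.~\eqref{eq:ddot}, and put $K=2M/\gamma$.
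By Eq.~\eqref{eq:norm}, the locally Lipschitz function $D=\norm d-K|\sigma|$
satisfies, for almost every $t$,
\[
\dot D\le-\bigl(2\gamma-M(1+K)\varepsilon\bigr)\norm d+M(1+K\varepsilon)|\sigma|
\le-\gamma D,
\]
provided that $M(1+K)\varepsilon\le\gamma$ and $K\varepsilon\le1$. Integration gives
\begin{equation}
\label{eq:key}
\boxed{
\norm{d}\le Kz^2|\lambda|+\delta .
}
\end{equation}
Substituting this bound into Eq.~\eqref{eq:zdot} proves (b).

For (c), the deviation $d=\mathcal H-Z_*$ is a function of $(z,\mu)$ with $d=O(|z|)$
and $\partial_zd=O(|z|+|\mu|)$. Invariance gives $\dot d=\dot z\,\partial_zd$. Close
enough to $z=\mu=0$, Eqs.~\eqref{eq:zdot} and~\eqref{eq:ddot} therefore imply
\[
Jd=O\bigl(\varepsilon\norm d+(|z|+|\mu|)\,|z\lambda|\bigr),
\]
with $\varepsilon$ as small as we wish. Since $J$ is invertible on $S$, we obtain
$d=O((|z|+|\mu|)|z\lambda|)$. Together with (a) and Eq.~\eqref{eq:zdot}, this proves
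(c).

\subsection{Equilibria and their stability}
\label{sec:stability}

Put $g=z\lambda$. After decreasing $\varepsilon$, we have
$Kz^2|\lambda|\le\varepsilon/2$ and, for some constant $M'>0$,
\begin{equation}
\label{eq:sign}
|\dot z-g|\le\tfrac12|g|+M'\delta .
\end{equation}
By Eq.~\eqref{eq:key}, a solution with $\norm{d(0)}<\varepsilon/2$ can leave $U$ only
through $|z|=\varepsilon$.

For an equilibrium in $U$, letting $t\to\infty$ in Eqs.~\eqref{eq:sign}
and~\eqref{eq:key} gives $g=0$ and $d=0$. Conversely, $\F(Z_*,\mu)=gP$ vanishes when
$g=0$.

Let $z_0$ be an isolated zero of $g$. If $g$ points toward $z_0$ on both sides, then
$E=|z-z_0|+M'\delta/\gamma$ satisfies $\dot E\le-|g|/2$ almost everywhere while $z$ is
near $z_0$. If $E$ starts small, it therefore stays small and decreases to a limit.
The limit is zero, since otherwise $|g|$ would eventually be bounded away from zero.
By Eq.~\eqref{eq:key}, $d$ also stays small and tends to zero, which is asymptotic
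stability.

Otherwise $g$ points away from $z_0$ on one side. A solution that starts on the curve
$Z_*$ has $\delta=0$, so $\dot z$ lies between $g/2$ and $3g/2$. Such solutions start
arbitrarily close to the equilibrium on that side and leave a fixed neighborhood of
it. This proves (d).

Further parameters can be carried through the implicit function theorem. The data
$v$, $q$ and $\langle\cdot,\cdot\rangle$ and the derivative bounds vary continuously
with them, which gives the uniformity and completes the proof. \hfill$\square$

\subsection{Invasion regimes}

Since $\partial_\mu\lambda(0,0)=\rho_0>0$, the zeros of $\lambda$ near the origin form
a graph $\mu=b(z)$, and $\lambda$ has the sign of $\mu-b(z)$. The corresponding
equilibria have $x=z(r_0+O(\varepsilon))$, so they are endemic exactly when $z>0$. By
(d), they are stable where $b'>0$ and unstable where $b'<0$. Differentiating
$\lambda(z,b(z))=0$ gives
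\begin{equation}
\label{eq:branch}
b(0)=0,\qquad \rho_0b'(0)=-c_2,\qquad \rho_0b''(0)=-2c_3+O(|c_2|).
\end{equation}

\paragraph{Direction of invasion.}
If $c_2<0$, a stable endemic branch emerges above the threshold. If $c_2>0$, an
unstable one emerges below it. If $c_2=0\ne c_3$, the same alternatives hold with
$c_3$ in place of $c_2$. The identity $\ell_0^\top W=\rho_0\ell_0^\top A^{-1}$ gives
\[
c_2=\zeta\sum_i\ell_{0,i}\,r_{0,i}
\left(\frac{\Phi'(a_i)h_i}{\Phi(a_i)}-r_{0,i}\right),
\]
so backward invasion requires reinforcing feedback, $\Phi'(a_i)h_i>0$, at some node.

\paragraph{Location of the fold.}
Consider a smooth family of models, near a member with $c_2=0\ne c_3$. By
Eq.~\eqref{eq:branch}, $b''$ is bounded away from zero on a fixed interval around
$z=0$, and $\rho_0b'(z)=-c_2-2c_3z+O(|c_2z|+z^2)$. Hence $b$ has exactly one critical
point there, a nondegenerate fold at
\begin{equation}
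\label{eq:fold}
\boxed{
z_{\rm SN}=-\frac{c_2}{2c_3}+O(c_2^2),
\qquad
\mu_{\rm SN}=\frac{c_2^2}{4\rho_0c_3}+O(|c_2|^3).
}
\end{equation}
It is endemic exactly when $c_2c_3<0$. In that case $b$ returns to zero at
$2z_{\rm SN}+O(c_2^2)$. Each $\mu$ strictly between $0$ and $\mu_{\rm SN}$ then gives
exactly two endemic equilibria in $U$, with amplitudes $z_-<z_+$.

The fold is stated in~\cite{AB} for the cubic truncation. There
$\rho_0b=-c_2z-c_3z^2$, so Eq.~\eqref{eq:fold} holds without error terms for all $c_2$
and all $c_3\ne0$. For the full system, some restriction such as ours is necessary.
For example, $N=W=\zeta=1$, $\Phi(u)=e^{-u}$ and $\dot u=8(x-u)$ give $c_2=-2$ and
$c_3=5/4$, but the endemic branch $\beta=e^x/(1-x)$ has no fold.

\paragraph{Finite-amplitude invasion and hysteresis.}
In such a family, suppose that $c_2>0>c_3$ and $\mu_{\rm SN}<\mu<0$. The disease-free
state and the state $z_+$ are stable, and $z_-$ is unstable. By
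Eqs.~\eqref{eq:key} and~\eqref{eq:sign}, the solution starting at $Z_*(z,\mu)$ dies out
if $0<z<z_-$ and converges to the upper state if $z_-<z<\varepsilon$. The disease-free
state is stable up to $\beta_c$, and the upper state is stable down to
$\beta_c+\mu_{\rm SN}$. This is the hysteresis loop.

\paragraph{A fold above the threshold.}
If instead $c_2<0<c_3$ and $0<\mu<\mu_{\rm SN}$, then $z_-$ is stable, while $z_+$ and
the disease-free state are unstable. A second stable endemic state in $U$ needs a
further sign change of $\lambda$, which we construct next.

\section{Endemic multistability on every irreducible network}
\label{sec:multi}

We now show that the bistable regimes occur on every irreducible network. We take
the activity dynamics $\dot u=x-u$ used in the numerical examples of~\cite{AB}, and
we normalize $\Phi(0)=1$. Then $a=0$ and $A=I$.

\paragraph{Proposition.}
{\itshape Fix $W$ and $\zeta$ as above and an integer $m\ge1$. There are a polynomial
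$\Phi$ of degree $m$ with positive coefficients and a rate $\beta$ for which this
system has at least $m+1$ endemic equilibria, at least $\lfloor m/2\rfloor+1$ of them
asymptotically stable. Moreover, $\beta<\beta_c$ if $m$ is odd and $\beta>\beta_c$ if
$m$ is even.\par}

\medskip
The case $m=1$ gives bistability between the disease-free state and an endemic
state. The case $m=2$ gives two stable endemic states above the threshold.

\subsection{A nodewise formula for the growth rate}

On the curve $Z_*=(x,u)$, Eq.~\eqref{eq:eigen} reads
\[
(\zeta+\lambda)\frac{x_i}{1-x_i}=\beta\sum_jW_{ij}\Phi(u_j)x_j,
\qquad
u=\frac{x}{1+\lambda}.
\]
We sum the first equation with weights $\ell_{0,i}$, using
$\ell_0^\top W=\rho_0\ell_0^\top$ and $\Phi(u_j)=\Phi(x_j)+O(|z\lambda|)$. With
$R=\beta/\beta_c$, this gives
\begin{equation}
\label{eq:nodewise}
\boxed{
z\lambda\,\bigl(1+O(|z|)\bigr)
=\zeta\sum_i\ell_{0,i}\,x_i\left[R\,\Phi(x_i)-\frac1{1-x_i}\right].
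}
\end{equation}
We can therefore prescribe sign changes of $\lambda$ by perturbing a partial sum of
the geometric series.

\subsection{Polynomial couplings with prescribed sign changes}

Let $\omega_k=\sum_i\ell_{0,i}\,r_{0,i}^{k+1}>0$ and
$\Pi(s)=-\prod_{j=1}^{m+1}(s-j)=\sum_{k=0}^{m+1}\pi_ks^k$. For small $\tau>0$, define
$R$ and $\Phi$ by $\Phi(0)=1$ and
\[
R\,\Phi(u)=\sum_{k=0}^m
\left(1+\tau^{m+1-k}\,\pi_k\,\frac{\omega_{m+1}}{\omega_k}\right)u^k .
\]
The coefficients are positive, and $R-1=O(\tau^{m+1})$ has the sign of
$\pi_0=(-1)^m(m+1)!$. The family is smooth at $\tau=0$, so the main theorem applies
uniformly. Since $\pi_{m+1}=-1$,
\[
R\,\Phi(u)-\frac1{1-u}
=\omega_{m+1}\sum_{k=0}^{m+1}\tau^{m+1-k}\frac{\pi_k}{\omega_k}u^k+O(|u|^{m+2}).
\]
For $z=\tau s$ with $0<s\le m+2$, we have $x=\tau s\,(r_0+O(\tau))$.
Equation~\eqref{eq:nodewise} then gives
\[
\lambda(\tau s,\mu)=\zeta\,\omega_{m+1}\,\tau^{m+1}\bigl(\Pi(s)+O(\tau)\bigr).
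\]
For small $\tau$, the signs of $\lambda$ at $s=\frac12,\frac32,\dots,m+\frac32$
alternate, and the last is negative. The vector field is polynomial, so the implicit
function $\lambda$ is analytic and its zeros in $z$ are isolated. Each of the $m+1$
intervals thus contains a zero at which $\lambda$ changes sign in the same direction
as $\Pi$. Of these changes, $\lfloor m/2\rfloor+1$ are from positive to negative. Part
(d) now proves the proposition. \hfill$\square$

\section{Discussion}

The amplitude equation and its consequences for stability follow from the
eigenvalue problem~\eqref{eq:eigen} and the bound~\eqref{eq:key}. The linear equation
for $(\xi,\psi)$ is the same as in~\cite{AB}, since it is part of the definition of
$c_3$. The saving lies in the justification. It needs no cutoff of the vector field,
no fixed point in a space of graphs, no regularity theory for that fixed point, and
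no separate reduction principle.

\subsection{Other reductions at a simple zero eigenvalue}

The model, the coefficients $c_2$ and $c_3$, and the classification of regimes are due
to Alexandersen and Bassett~\cite{AB}. The quadratic criterion for general epidemic
models is in~\cite{DW,CS}. Nangue and Rendall~\cite{NR} proved a general criterion for
a fold near a point where the quadratic coefficient vanishes, and our passage from
the truncated to the true fold parallels theirs. All of these works use center
manifolds.

Our method draws on older ideas. Subtracting an implicitly defined curve and
estimating the remainder goes back to Lyapunov's treatment of one zero
eigenvalue~\cite{Lyapunov}; see~\cite{Lykova} for reduction by approximate invariant
manifolds. Equation~\eqref{eq:eigen} is a variant of Lyapunov--Schmidt reduction,
which would make $\F$ parallel to the fixed vector $v$. Crandall and
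Rabinowitz~\cite{CR} obtain linearized stability along a bifurcating branch without
invariant manifolds, but not an evolution equation for the amplitude. De Oliveira and
Hale~\cite{OH} showed that the bifurcation function determines the flow on the center
manifold, which is the closest predecessor of (c) and (d). The inequality for
$\norm d-K|\sigma|$ is a cone estimate of a kind familiar from invariant manifold
theory. Here it is applied to the defect $\sigma=z^2\lambda$ of the curve, so that a
single estimate gives both cubic accuracy and stability.

Scalar reductions of epidemic models by elimination of fast variables are studied
in~\cite{HSK}. Arbitrarily many stable states are constructed for a different class of
network models in~\cite{Avram}.

\subsection{Scope and limitations}

Like the reduction in~\cite{AB}, the main theorem is local and concerns the mean-field
equations. It makes no claim about the stochastic or spiking systems simulated there.
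The couplings in Sec.~\ref{sec:multi} depend on the network and produce states of
small amplitude, so they do not certify the particular numerical examples
of~\cite{AB}. The results of~\cite{AB} on homogeneous states of regular graphs are
independent of the reduction and already have short proofs. We recall them in
Appendix~\ref{app:regular} and claim no simplification of them.

\begin{thebibliography}{99}

\bibitem{LY}
A.~Lajmanovich and J.~A. Yorke.
A deterministic model for gonorrhea in a nonhomogeneous population.
\emph{Math. Biosci.}, 28:221--236, 1976.

\bibitem{AB}
C.~G. Alexandersen and D.~S. Bassett.
Hysteresis and multistability in network spreading with neuronal activity feedback.
arXiv:2608.26528, 2026.

\bibitem{DW}
P.~van den Driessche and J.~Watmough.
Reproduction numbers and sub-threshold endemic equilibria for compartmental models of
disease transmission.
\emph{Math. Biosci.}, 180:29--48, 2002.

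\bibitem{CS}
C.~Castillo-Chavez and B.~Song.
Dynamical models of tuberculosis and their applications.
\emph{Math. Biosci. Eng.}, 1:361--404, 2004.

\bibitem{NR}
A.~Nangue and A.~D. Rendall.
Backward bifurcations and multistationarity.
arXiv:2505.12352, 2025.

\bibitem{Carr}
J.~Carr.
\emph{Applications of Centre Manifold Theory}.
Springer, 1981.

\bibitem{Lyapunov}
A.~M. Lyapunov.
\emph{Probl\`eme g\'en\'eral de la stabilit\'e du mouvement}.
Ann. of Math. Studies 17, Princeton University Press, 1947.

\bibitem{Lykova}
O.~B. Lykova.
On the reduction principle in the theory of stability of motion.
\emph{Ukr. Mat. Zh.}, 45:1653--1660, 1993.

\bibitem{CR}
M.~G. Crandall and P.~H. Rabinowitz.
Bifurcation, perturbation of simple eigenvalues, and linearized stability.
\emph{Arch. Rational Mech. Anal.}, 52:161--180, 1973.

\bibitem{OH}
J.~C. de Oliveira and J.~K. Hale.
Dynamic behavior from bifurcation equations.
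\emph{T\^ohoku Math. J.}, 32:577--592, 1980.

\bibitem{HSK}
L.~H\'ebert-Dufresne, P.~L. Simon, and I.~Z. Kiss.
Fast-variable reduction to complex contagion unifies epidemic models.
arXiv:2610.05467, 2026.

\bibitem{Avram}
F.~Avram.
Threshold networks: global convergence, arbitrary multistability, and cusp
bifurcations.
arXiv:2611.41786, 2026.

\end{thebibliography}

\appendix

\section{Homogeneous dynamics on regular graphs}
\label{app:regular}

This appendix gives the argument of~\cite[Sec.~3]{AB} in logarithmic coordinates. It
is not used above. If $W\mathbf 1=\rho\mathbf 1$, the homogeneous system considered
there is
\[
\dot x=x\bigl[\beta\rho(1-x)\Phi(a+y)-\zeta\bigr],\qquad \dot y=H(x)-y,
\]
with scalar $x$ and $y$, $\Phi>0$ and $H(0)=0$. Its endemic equilibria correspond to
the roots in $(0,1)$ of
\[
F(x)=(1-x)\Phi\bigl(a+H(x)\bigr)-\frac{\zeta}{\beta\rho}.
\]
In the coordinates $(\log x,y)$, the Jacobian at any point is
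\[
\begin{pmatrix}-\beta\rho x\Phi&\beta\rho(1-x)\Phi'\\ xH'&-1\end{pmatrix}.
\]
Its trace is negative, so the flow contracts area and has no periodic orbit in $x>0$.
At an equilibrium its determinant is $-\beta\rho xF'(x)$. A simple root is therefore
stable if $F'<0$ and a saddle if $F'>0$.

We have $F(1)<0$, and $F(0)$ has the sign of $\beta-\beta_c$. If all roots are simple,
their number is thus odd above the threshold and even below it, they alternate in
stability, and the largest is stable. If $\Phi$ and $H$ are polynomials of degrees $m$
and $n$, then $F$ is a nonzero polynomial of degree at most $mn+1$, which bounds the
number of homogeneous endemic states. Finally, if $\Phi'H'\le0$, then
$F'=-\Phi+(1-x)\Phi'H'<0$. In that case there is one endemic state, which is stable,
for $\beta>\beta_c$, and none for $\beta\le\beta_c$.

\end{document}
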